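# The Price of an Edit in the Online Loop-free Stochastic Shortest-Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study episodic Markov decision problems with known transitions, adversarial rewards and bandit feedback. The agent competes with a policy that is edited over time, where an edit changes the decision in one state. Known tracking bounds treat each edit as a switch to an unrelated policy. With $D$ edits in $T$ episodes and state space $\mathcal X$, they scale as $\sqrt{|\mathcal X|DT}$. Under the bounded visitation ratio condition of Neu, György and Szepesvári (2010), we observe that the optimal rate is $\sqrt{(|\mathcal X|+D)T}$, up to logarithmic factors. Our main result is a polynomial-time algorithm with rate $\sqrt{(|\mathcal X|+D\sqrt{|\mathcal X|})T}$. We also show that the exponent in $\sqrt{|\mathcal X|}$ cannot be lowered by agents of low polynomial degree or, under a hypothesis on noisy parities, by any efficient agent.

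## 1 Introduction

A retailer's ordering rule is a long table with one line for each situation that may arise. When prices drift, the table is rarely replaced. One line is amended, and some time later another. An agent that learns to order should be able to keep up with such a table, and we ask how many episodes it needs per amendment.

If decisions did not affect transitions, every line could be learned separately. When they do, an amendment near the start of the episode changes how often all later lines are used. Past observations at every later state then acquire different weights. Since the agent sees only one path per episode, it is unclear whether it must pay for one line or for the whole table.

We pose this question in the online loop-free stochastic shortest-path problem of Neu et al. (2010). Their Theorem 8 assumes that a change of policy alters the probability of visiting any state by a factor of at most $\kappa$. This ratio can be small in very large problems. For example, suppose that the state consists of an uncontrolled Markov chain and a controlled component that moves to each of its values with probability at least $\rho$. Then $\kappa\le1/\rho$, whatever the size of the chain.

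Their algorithm keeps a separate tracker in every state, but their bound counts switches of the entire policy. We count the number $D$ of single-state edits instead. For fixed $\kappa$, episode length $L$ and action set $\mathcal A$, our results are the following.

- With unlimited computation, the regret is $\tilde{\mathcal O}(\sqrt{(|\mathcal X|+D)T})$, which is optimal (Proposition 4).
- In polynomial time, the regret is $\tilde{\mathcal O}\big(\sqrt{(|\mathcal X|+D\sqrt{|\mathcal X|})T}\big)$ (Theorem 5). Thus about $\sqrt{|\mathcal X|}$ episodes per edit suffice, and following $\sqrt{|\mathcal X|}$ edits is no harder than competing with a fixed policy.
- With only $|\mathcal X|^{1/2-\varepsilon}$ episodes per edit, agents of low degree suffer linear regret. So do all efficient agents, if a noisy parity hypothesis holds (Theorem 6).

We now compare these bounds with earlier ones. For a sequence with $C$ constant stretches, Neu et al. (2010) state the bound $\tilde{\mathcal O}(\kappa L|\mathcal X|\sqrt{|\mathcal A|CT})$. The occupancy measure method of Zimin and Neu (2013), with the usual modification for switching (Herbster and Warmuth, 1998), gives $\tilde{\mathcal O}(\sqrt{L|\mathcal X||\mathcal A|CT})$. This is the best previous guarantee we know. When edits arrive one at a time, $C=D+1$, so it requires $|\mathcal X|$ episodes per edit. Theorem 5 improves it by a factor of order $\min\{\sqrt D,|\mathcal X|^{1/4}\}$, at the price of a worse dependence on $\kappa$, $L$ and $|\mathcal A|$.

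Path-length bounds such as those of Zhao et al. (2022) do not separate edits from switches, because one edit can move the occupancy measure by a constant. The recent minimax results for unknown transitions (Li and Tsuchiya, 2026; Zhang, 2026) concern a fixed comparator.

The closest techniques come from online matrix prediction. Hazan et al. (2012) control matrix exponentiated gradient through constraints on the diagonal. Herbster et al. (2020) combine this method with a kernel on time to track recurring hypotheses in supervised learning. We use both ideas. What we add is a decomposition of an edited policy into rank-one pieces, and a way to learn these pieces from bandit feedback at rate $\sqrt T$. Our lower bound is in the spirit of Daniely et al. (2013) and Barak and Moitra (2016), who derive sample size barriers from random constraint satisfaction. Our constraints overlap heavily and need a different counting argument.

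## 2 Problem definition

The state space $\mathcal X$ is divided into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$. A known transition function leads from each layer to the next, and $|\mathcal A|\ge2$. A *pair* is a nonterminal state together with an action. We denote pairs by $h$ and $j$.

Let $\mu_\pi(x)$ be the probability that policy $\pi$ visits $x$. Its *occupancy measure* is $\nu^\pi(x,a)=\mu_\pi(x)\pi(a|x)$. These vectors form a polytope $\Omega$ described by the flow equations, and a point $\nu\in\Omega$ is realized by the policy $\pi(a|x)\propto\nu(x,a)$. Put

$$\alpha(x)=\min_\pi\mu_\pi(x),\qquad \beta(x)=\max_\pi\mu_\pi(x),\qquad \kappa=\max_x\frac{\beta(x)}{\alpha(x)}.$$

We assume that all states are reachable and $\kappa<\infty$. For $j=(x,a)$ we write $\beta_j=\beta(x)$ and $u^\pi(j)=\nu^\pi(j)/\beta_j\in[0,1]$. We also write $K=\kappa L|\mathcal A|$.

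In episode $t$ the agent chooses $\nu_t\in\Omega$ and follows the corresponding policy. It observes the rewards $r_t(j)\in[0,1]$ of the $L$ pairs it visits. Our upper bounds allow $r_t$ to depend on earlier episodes, and $\mathbb E_t$ denotes expectation given those episodes and $r_t$. The regret against a fixed sequence of policies $\pi_{1:T}$ is

$$\hat L_T(\pi_{1:T})=\mathbb E\sum_{t=1}^T\langle\nu^{\pi_t}-\nu_t,\,r_t\rangle .$$

An *edit* is a choice of $t<T$ and $x$ with $\pi_{t+1}(\cdot|x)\ne\pi_t(\cdot|x)$. It lies inside an interval of episodes if both $t$ and $t+1$ do.

It suffices to compete with deterministic policies. Indeed, draw one uniform variable for each state, independently, and in episode $t$ play the corresponding quantile of $\pi_t(\cdot|x)$. This creates no new edits. As no state is visited twice, it preserves every occupancy measure in expectation.

Two lemmas describe how edits propagate. Let $h=(x,a)$, and let $j$ be a pair whose state $z$ lies in a later layer. Define

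$$p_{hj}=\frac{\beta_h}{\beta_j}\max_\pi\mathbb P_\pi[z\text{ is visited}\mid a\text{ is taken at }x].$$

In all other cases let $p_{hj}=0$. The agent can compute these numbers by dynamic programming.

**Lemma 1** *We have $p_{hj}\le1$, $\sum_hp_{hj}\le K$ and $\sum_j\beta_j\le K$.*

**Proof:** A single policy $\pi^z$ maximizes the probability of reaching $z$ from every state. Heading for $x$, taking $a$ and then following $\pi^z$ reaches $z$ with probability at least $\beta_jp_{hj}$. Hence $p_{hj}\le1$.

A policy that takes $a$ everywhere in an earlier layer $l$, and then follows $\pi^z$, reaches $z$ with probability at least $\kappa^{-1}\beta_j\sum_{x\in\mathcal X_l}p_{(x,a)j}$. So this sum is at most $\kappa$, and we add over $l$ and $a$. Finally, $\sum_{x\in\mathcal X_l}\beta(x)\le\kappa\sum_{x\in\mathcal X_l}\alpha(x)\le\kappa$. ■

Now fix a deterministic policy $\pi^\circ$ and a set $H$ of nonterminal states containing $x_0$. Call the pairs $(z,\pi^\circ(z))$ with $z\notin H$ *kept*. The next lemma shows that, while only states of $H$ are edited, the occupancy outside $H$ is a fixed linear function of the occupancy on $H$.

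**Lemma 2** *There are numbers $0\le c_{hj}\le p_{hj}$, vanishing unless $h\in H\times\mathcal A$ and $j$ is kept, with $\sum_hc_{hj}\le\kappa|\mathcal A|$ and the following property. Every policy $\pi$ that agrees with $\pi^\circ$ outside $H$ satisfies*

$$u^\pi(j)=\sum_hu^\pi(h)\,c_{hj}\qquad\text{for all }j\notin H\times\mathcal A,\tag{1}$$

*and $u^\pi(j)\ge1/\kappa$ if $j$ is kept.*

**Proof:** For $h\in H\times\mathcal A$ and kept $j$, consider taking $h$ and then following $\pi^\circ$. Let $c_{hj}$ be $\beta_h/\beta_j$ times the probability of reaching $j$ without meeting $H$ again. Then $c_{hj}\le p_{hj}$. Splitting the paths to $j$ according to their last pair in $H\times\mathcal A$ gives (1). If $j$ is not kept, both sides vanish.

Apply (1) to the policy that is uniform on $H$. For this policy $u^\pi(h)\ge1/(\kappa|\mathcal A|)$ and $u^\pi(j)\le1$, which bounds $\sum_hc_{hj}$. The last claim follows from $\mu_\pi(z)\ge\beta(z)/\kappa$. ■

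## 3 Sequential prediction with matrices

We need two standard tools. The first is exponential weighting of $N$ experts with nonnegative losses $f_t(i)$. With rate $\eta$ and weights $q_t$, its regret is at most

$$\frac{\ln N}\eta+\frac\eta2\sum_t\sum_iq_t(i)f_t(i)^2 .\tag{2}$$

The second is its matrix version (Tsuda et al., 2005; Hazan et al., 2012). We include the short proof because our constraints change over time. Let

$$\Delta(U,W)=\operatorname{tr}(U\ln U-U\ln W-U+W).$$

Let $\mathcal W_1,\dots,\mathcal W_T$ be closed convex sets of positive semidefinite $N\times N$ matrices, each containing a positive definite matrix. Given symmetric matrices $G_t$, start from $Z_1=\mathrm{Id}/N$ and set

$$W_t=\arg\min_{W\in\mathcal W_t}\Delta(W,Z_t),\qquad Z_{t+1}=\exp(\ln W_t-\eta G_t).\tag{3}$$

**Lemma 3** *If $\eta G_t\succeq-\mathrm{Id}$ for all $t$, then every $U\in\bigcap_t\mathcal W_t$ satisfies*

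$$\sum_t\operatorname{tr}\big(G_t(W_t-U)\big)\le\frac{\Delta(U,Z_1)}\eta+\eta\sum_t\operatorname{tr}(W_tG_t^2).$$

**Proof:** The projection $W_t$ is positive definite, and the generalized Pythagorean inequality gives $\Delta(U,W_t)\le\Delta(U,Z_t)$. By definition,

$$\Delta(U,Z_{t+1})-\Delta(U,W_t)=\eta\operatorname{tr}(UG_t)+\operatorname{tr}Z_{t+1}-\operatorname{tr}W_t .$$

The Golden–Thompson inequality, together with $e^{-x}\le1-x+x^2$ for $x\ge-1$, gives

$$\operatorname{tr}Z_{t+1}\le\operatorname{tr}W_t-\eta\operatorname{tr}(W_tG_t)+\eta^2\operatorname{tr}(W_tG_t^2).$$

Combine these facts and sum over $t$. ■

## 4 Tracking with unlimited computation

To see what is statistically possible, we make every edited policy an expert. The method is Exp4 (Auer et al., 2002), with a variance bound of the kind used by McMahan and Streeter (2009).

**Proposition 4** *There is an agent whose regret against every sequence with at most $D$ edits is at most*

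$$L\sqrt{2\kappa|\mathcal A|T\big(|\mathcal X|\ln|\mathcal A|+D\ln(|\mathcal X||\mathcal A|T)\big)}.$$

**Remark:** For $T\ge|\mathcal X|+D$, the order $\sqrt{(|\mathcal X|+D)T}$ is necessary even when $\kappa=1$ and $L=2$. Apply the usual two-armed bandit lower bound either to $D+1$ successive problems at $x_0$, or to each state of a uniformly drawn second layer.

Some condition like bounded $\kappa$ is also necessary. A deterministic binary tree is a bandit problem with $\Theta(|\mathcal X|)$ arms, in which $\log_2|\mathcal X|$ edits select any arm. There the product $|\mathcal X|D$ is unavoidable up to a logarithm.

**Proof:** There are $N\le|\mathcal A|^{|\mathcal X|}(|\mathcal X||\mathcal A|T)^D$ deterministic sequences with at most $D$ edits. Let $\nu_t^i$ be the occupancy measure of sequence $i$ in episode $t$, and play $\nu_t=\sum_iq_t(i)\nu^i_t$. Give expert $i$ the loss

$$f_t(i)=\sum_{j\text{ visited}}\frac{\nu_t^i(j)\,(1-r_t(j))}{\nu_t(j)},$$

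which is unbiased for $L-\langle\nu^i_t,r_t\rangle$. By the Cauchy–Schwarz inequality and $\nu_t^i(j)\le\beta_j$,

$$\mathbb E_t\sum_iq_t(i)f_t(i)^2\le L\sum_j\frac{\sum_iq_t(i)\nu_t^i(j)^2}{\nu_t(j)}\le L\sum_j\beta_j\le LK .$$

Take expectations in (2) and optimize $\eta$. ■

## 5 Tracking in polynomial time

Consider a period with $m$ edits. In (1), about $m$ functions $t\mapsto u^{\pi_t}(h)$ each change at most $m$ times. The coefficients $c_{hj}$ are constant and have total mass of order $|\mathcal X|$. This suggests a cost of $|\mathcal X|+m^2$ for the period, which is $2\sqrt{|\mathcal X|}$ per edit when $m=\sqrt{|\mathcal X|}$. The same balance appears in data structures that are rebuilt periodically. The agent must attain it without knowing the periods, the edited states, or either factor in (1).

We learn the products in (1) as entries of positive semidefinite matrices. Bandit feedback creates a difficulty, since a rarely played pair has a reward estimate of large variance. We therefore give each pair a *level*, which slows its updates. Slow updates are costly if the comparator uses the pair, so the level rises only after an optimistic bias has paid for the increase. Earning negative regret through doubling thresholds is an idea used, in a different form, by Agarwal et al. (2017).

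**Variables.** Let $\lambda=\lceil\log_2T\rceil+1$. Consider vectors with two kinds of coordinates:

- one for each dyadic subinterval of $\{1,\dots,2^{\lambda-1}\}$;
- one for each $(j,s)$, where $j$ is a pair and $s\in\{1,2,4,\dots,2^{\lambda-1}\}$.

Let $e_{j,s}$ be the unit vectors of the second kind. Let $\phi_t$ be the indicator vector of the dyadic intervals containing $t$. Thus $\|\phi_t\|^2=\lambda$ and $\phi_t\perp e_{j,s}$.

For every interval $I\subseteq\{1,\dots,T\}$, dyadic or not, we keep a scalar $w_I$, a scalar $d_{I,j}$ for each pair $j$, and a matrix $W_{I,h}$ on the above coordinates for each pair $h$. These are the blocks of one block-diagonal matrix $W$. Its dimension $N$ is polynomial in $|\mathcal X|$, $|\mathcal A|$ and $T$.

Each $(I,j)$ has a level $s_{I,j}$, which we abbreviate to $s$. In episode $t$, using the current levels, define the linear functions

$$y_{I,j}(W)=\sum_h\sqrt{\frac{p_{hj}}s}\;\phi_t^\top W_{I,h}\,e_{j,s},\qquad \nu(W)(j)=\beta_j\sum_{I\ni t}\big(d_{I,j}+y_{I,j}(W)\big).$$

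**Constraints.** The set $\mathcal W_t$ consists of the block-diagonal $W\succeq0$ such that, for all $I\ni t$ and all $h,j$,

$$\nu(W)\in\Omega,\qquad\sum_{I'\ni t}w_{I'}\le1,\qquad\phi_t^\top W_{I,h}\phi_t\le w_I,\tag{4}$$

$$\sum_h\frac{p_{hj}}s\,e_{j,s}^\top W_{I,h}\,e_{j,s}\le\kappa^2|\mathcal A|\,y_{I,j}(W).\tag{5}$$

In particular, $y_{I,j}\ge0$ on $\mathcal W_t$.

This set contains a positive definite matrix. Let $v$ equal one on the longest dyadic interval and on all $(j,s)$, and zero elsewhere. Take $W_{I,h}=\epsilon(\mathrm{Id}+vv^\top)$ and $w_I=\epsilon(\lambda+1)$. Then (5) holds because $p_{hj}/s\le1$ and $|\mathcal A|\ge2$. For small $\epsilon$, positive values $d_{I,j}$ complete $\nu(W)$ to the occupancy measure of the uniform policy.

**Losses.** Put $\ell_t=2-r_t\in[1,2]$. All occupancy measures have mass $L$, so the shift does not affect the regret. We use the implicit exploration estimate of Kocák et al. (2014),

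$$\hat\ell_t(j)=\frac{\ell_t(j)\,\mathbb I\{j\text{ is visited}\}}{\nu_t(j)+\gamma\beta_j}.$$

For $I\ni t$, call $(I,j)$ *active* if $y_{I,j}\ge w_I/s$ at $W_t$, and *dormant* otherwise. Define the symmetric block-diagonal matrix $G_t$ by

$$\operatorname{tr}(G_tW)=\sum_{I\ni t}\sum_j\beta_j\Big(\hat\ell_t(j)\,d_{I,j}+\mathbb I\{\text{active}\}\,\hat\ell_t(j)\,y_{I,j}(W)+\mathbb I\{\text{dormant}\}\,\frac{2w_I}s\Big).\tag{6}$$

**Algorithm 1** Tracking an edited policy with rate $\eta\in(0,1]$.

1. Set $\Lambda=\ln(3|\mathcal X||\mathcal A|TN)$, $\gamma=\eta\sqrt{\lambda L}$ and $M=2\kappa^2|\mathcal A|\Lambda/\eta$. Set all levels to $1$ and $Z_1=\mathrm{Id}/N$.
2. For $t=1,\dots,T$:
   - (a) Compute $W_t$ by (3).
   - (b) Follow the policy with occupancy measure $\nu_t=\nu(W_t)$.
   - (c) Form $G_t$ by (6) and $Z_{t+1}$ by (3).
   - (d) Double the level $s$ of each $(I,j)$ that has now been dormant for $\lceil Ms/\beta_j\rceil$ episodes at that level.

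Since $M\ge1$, reaching level $s$ takes at least $s-1$ episodes, so no level in use exceeds $T$. Step (a) is a convex program of polynomial size with explicit linear constraints. As is customary for such algorithms, we count solving it as a polynomial-time operation and disregard numerical precision.

We state the guarantee through a complexity measure finer than the number of edits. For an interval $I$, let $H_I$ consist of $x_0$ and the states edited inside $I$. Let $C_I$ be the number of constant stretches of $\pi_{1:T}$ in $I$. Define

$$Q(\pi_{1:T})=\min\sum_I\big(|\mathcal X|+|H_I|\,C_I\big),$$

where the minimum is over partitions of $\{1,\dots,T\}$ into intervals.

**Theorem 5** *For every sequence $\pi_{1:T}$, Algorithm 1 satisfies*

$$\hat L_T(\pi_{1:T})\le10\lambda\kappa^2|\mathcal A|^2\Big(\frac{\Lambda\,Q(\pi_{1:T})}\eta+\eta\kappa L^2T\Big).\tag{7}$$

*With $\eta$ tuned for a given $D$, its regret against every sequence with at most $D$ edits is at most*

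$$45\,\lambda\kappa^{5/2}L|\mathcal A|^2\sqrt{\Lambda\big(|\mathcal X|+D\sqrt{|\mathcal X|}\big)T}.$$

**Remark:** Both $\lambda$ and $\Lambda$ are $\mathcal O(\log(|\mathcal X||\mathcal A|T))$. Cutting at every switch gives $Q\le2|\mathcal X|C$, so (7) also contains the usual switching rate. If all edits fall in an unknown set of $m$ states, the trivial partition gives $Q\le|\mathcal X|+(m+1)(D+1)$. For bounded $m$, the optimal rate of Proposition 4 is therefore attained efficiently.

**Proof:** We may assume that $\pi_{1:T}$ is deterministic, since removing edits does not increase $Q$. We bound the terms of Lemma 3 in turn.

*Step 1: the agent's loss.* Write $\bar\ell(j)=\mathbb E_t\hat\ell_t(j)$. Then $\bar\ell(j)\le\ell_t(j)\le2$ and $\nu_t(j)(\ell_t(j)-\bar\ell(j))\le2\gamma\beta_j$. If $(I,j)$ is dormant, then $2w_I/s\ge\bar\ell(j)\,y_{I,j}$ at $W_t$. Hence

$$\mathbb E_t\operatorname{tr}(G_tW_t)\ge\langle\nu_t,\bar\ell\rangle\ge\langle\nu_t,\ell_t\rangle-2\gamma K.\tag{8}$$

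*Step 2: the second-order term.* In this step all variables are evaluated at $W_t$. Put $g_j=\beta_j\hat\ell_t(j)\le2/\gamma$. At most $L$ of these numbers are nonzero. For $I\ni t$, the block $(I,h)$ of $G_t$ is

$$G_{I,h}=\tfrac12(\phi_t\psi^\top+\psi\phi_t^\top),\qquad\psi=\sum_{j:\,(I,j)\text{ active}}g_j\sqrt{p_{hj}/s}\;e_{j,s}.$$

Its norm is $\|\phi_t\|\|\psi\|/2\le\sqrt{\lambda L}/\gamma=1/\eta$. The scalar blocks of $G_t$ are nonnegative, so the condition of Lemma 3 holds.

By orthogonality,

$$4\operatorname{tr}(W_{I,h}G_{I,h}^2)=\|\psi\|^2\,\phi_t^\top W_{I,h}\phi_t+\lambda\,\psi^\top W_{I,h}\psi .$$

As $\psi$ has at most $L$ nonzero entries, the last quadratic form is at most $L$ times its diagonal part. Sum over $h$ and use Lemma 1, (4) and (5):

$$4\sum_h\operatorname{tr}(W_{I,h}G_{I,h}^2)\le\sum_{j:\,(I,j)\text{ active}}g_j^2\Big(\frac{Kw_I}s+\lambda\kappa K\,y_{I,j}\Big)\le2\lambda\kappa K\sum_jg_j^2\,y_{I,j}.$$

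The last inequality uses the definition of an active pair.

The block $d_{I,j}$ contributes $g_j^2d_{I,j}$ to $\operatorname{tr}(W_tG_t^2)$. The blocks $w_I$ contribute at most $4K^2$ in total, because their coefficients in (6) are at most $2K$. Therefore

$$\operatorname{tr}(W_tG_t^2)\le\lambda\kappa K\sum_jg_j^2\,\frac{\nu_t(j)}{\beta_j}+4K^2 .$$

Since $\mathbb E_tg_j^2\le4\beta_j^2/\nu_t(j)$, Lemma 1 yields

$$\mathbb E_t\operatorname{tr}(W_tG_t^2)\le8\lambda\kappa K^2.\tag{9}$$

*Step 3: the comparison matrix.* Fix a partition attaining $Q=Q(\pi_{1:T})$ and call its intervals *phases*. For a phase $I$, apply Lemma 2 with $H=H_I$ and with any policy of the phase as $\pi^\circ$. Let $\bar s_{I,j}$ be the level of $(I,j)$ used in the last episode of $I$.

We define a matrix $U$, all of whose blocks are zero except the following. For each phase $I$ set $w_I=1$, and for each $h\in H_I\times\mathcal A$ proceed as follows.

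- For each constant stretch $I'$ of $I$, with policy $\pi$, set $d_{I',h}=u^\pi(h)$.
- Set $W_{I,h}=vv^\top$. To define $v$, split each constant stretch into at most $2\lambda$ dyadic intervals, and give each of them the value $u^\pi(h)$ of that stretch. Give coordinate $(j,s)$ the value $c_{hj}\sqrt{s/p_{hj}}$ if $s\le\bar s_{I,j}$ and $p_{hj}>0$. All other coordinates of $v$ are zero.

For $t\in I$ we have $\phi_t^\top v=u^{\pi_t}(h)$. So, whatever the current levels are,

$$y_{I,j}(U)=\sum_hu^{\pi_t}(h)\,c_{hj}=u^{\pi_t}(j)\,\mathbb I\{j\notin H_I\times\mathcal A\}.\tag{10}$$

The variables $d$ supply the remaining pairs. Thus $\nu(U)=\nu^{\pi_t}$, and (4) holds.

For the phase $I$, the left side of (5) equals $\sum_hc_{hj}^2$. It vanishes unless $j$ is kept. If $j$ is kept, it is at most $\kappa|\mathcal A|$, while $y_{I,j}(U)\ge1/\kappa$. For intervals that are not phases, both sides vanish. Hence $U\in\mathcal W_t$ for every $t$.

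Using $c_{hj}^2/p_{hj}\le c_{hj}$, phase $I$ contributes at most

$$1+(1+2\lambda)|\mathcal A||H_I|C_I+\kappa|\mathcal A|\sum_{j\text{ kept}}(2\bar s_{I,j}-1)$$

to the trace of $U$. There are at most $|\mathcal X|$ kept pairs. With $S=\sum_{\text{phases }I}\sum_{j\text{ kept}}(\bar s_{I,j}-1)$, we obtain $\operatorname{tr}U\le3\kappa\lambda|\mathcal A|Q+2\kappa|\mathcal A|S$.

Each vector $v$ has squared norm at most $T+2T|\mathcal X||\mathcal A|$, so no eigenvalue of $U$ exceeds $3|\mathcal X||\mathcal A|T$. Consequently,

$$\Delta(U,Z_1)\le1+\Lambda\operatorname{tr}U\le1+3\kappa\lambda|\mathcal A|\Lambda Q+2\kappa|\mathcal A|\Lambda S.\tag{11}$$

*Step 4: paying for the levels.* The matrix $U$ depends on the entire run. This is harmless, because Lemma 3 holds on every run. Moreover, by (10), $\operatorname{tr}(G_tU)$ is an affine function of $\hat\ell_t$ whose coefficients are nonnegative and determined before episode $t$.

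Let $I$ be the phase containing $t$. Using $\bar\ell\le\ell_t$, then $\ell_t\ge1$ and Lemma 2, we get

$$\mathbb E_t\operatorname{tr}(G_tU)\le\langle\nu^{\pi_t},\ell_t\rangle+B_t,\qquad B_t=\sum_{j:\,(I,j)\text{ dormant}}\beta_j\Big(\frac2s-\frac{\mathbb I\{j\text{ kept}\}}\kappa\Big).\tag{12}$$

Fix $(I,j)$. Its positive terms at level $s$ add up to at most $\lceil Ms/\beta_j\rceil\cdot2\beta_j/s\le4M$, and there are at most $\lambda$ levels. If $j$ is kept, its negative terms at each completed level $s<\bar s_{I,j}$ have total size at least $Ms/\kappa$. The number of phases is at most $Q/|\mathcal X|$, so

$$\sum_tB_t\le4M\lambda|\mathcal A|Q-\frac M\kappa S .$$

By the choice of $M$, the last term cancels the term of (11) that contains $S$. Using $|\mathcal A|\ge2$, on every run

$$\frac{\Delta(U,Z_1)}\eta+\sum_tB_t\le\frac{1+(3\kappa|\mathcal A|+8\kappa^2|\mathcal A|^2)\lambda\Lambda Q}\eta\le\frac{10\lambda\kappa^2|\mathcal A|^2\Lambda Q}\eta.\tag{13}$$

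*Step 5: conclusion.* Take expectations in Lemma 3 and insert (8), (9), (12) and (13). Since $2\gamma K\le2\eta\lambda\kappa K^2$, this gives (7).

For the second claim, let $m=\lceil\sqrt{|\mathcal X|}\rceil$. Build intervals from left to right, extending each as long as it contains fewer than $m$ edits. Every interval except the last, together with the step to the next episode, accounts for at least $m$ edits. So there are at most $1+D/m$ intervals, and each has $|H_I|\le m$ and $C_I\le m$. As $m^2\le4|\mathcal X|$,

$$Q\le\bar Q:=5\big(|\mathcal X|+D\sqrt{|\mathcal X|}\big).$$

Choose $\eta=\sqrt{\Lambda\bar Q/(\kappa L^2T)}$. If this exceeds one, the claimed bound exceeds $LT$ and holds for any agent. ■

## 6 A hard example

We now give evidence that the factor $\sqrt{|\mathcal X|}$ is a computational barrier. Fix an even integer $k\ge4$, let $b$ be large, and write $[b]=\{1,\dots,b\}$.

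For $l\le k$, a state of layer $l$ is a string $(z_1,\dots,z_l)\in[b]^l$ together with a sign $\theta$. The initial sign is $+1$. The actions are $\pm1$. Action $a$ turns the sign into $\theta a$ with probability $3/4$ and into $-\theta a$ otherwise. Each of the first $k$ transitions also appends an independent uniform digit. One further transition updates only the sign, and then the episode ends. Thus $L=k+2$, $\kappa\le3$ and $|\mathcal X|=\Theta(b^k)$.

Rewards are paid only in layer $k+1$. There, state $(z,\theta)$ pays $(1+\theta Y_t(z))/2$ for a label $Y_t(z)\in\{\pm1\}$. The agent has no influence on the final string $z(t)$ of episode $t$, and the only label it observes is $Y_t=Y_t(z(t))$.

Let $\theta_t$ be the agent's final sign. For fixed $z(1),\dots,z(t)$, the mean of $\theta_t$ is a multilinear polynomial in $Y_1,\dots,Y_{t-1}$. The *degree* of the agent is the largest degree of these polynomials. Low degree is a common proxy for efficient computation in planted problems (Kunisky et al., 2019).

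For general agents we use the following hypothesis, a form of the sparse code assumption of Applebaum et al. (2017).

**Hypothesis (H).** Fix an integer $w$ and $\delta>0$. Let $A_n$ be any sequence of matrices over $\mathbb F_2$ with $n$ columns, at most $n^2$ rows and $w$ ones per row. Suppose that no nonempty set of at most $n^\delta$ rows sums to zero. Let $\sigma$ be uniform, and let $\xi$ have independent Bernoulli$(1/4)$ entries. Then polynomial-size circuits distinguish $A_n\sigma+\xi$ from a uniform vector only with advantage $o(1)$.

**Theorem 6** *Let $T=b^{3k/2-1}$, $D=2(k+1)b^k$ and $R=\lfloor(b/2)^{1/(k+1)}\rfloor$.*

*(i) For all large $b$, every agent of degree less than $R$ has regret at least $2^{-k-4}T$ for some rewards fixed in advance and some sequence with at most $D$ edits.*

*(ii) Under (H), the same bound holds for each polynomial-time agent and all large $b$, with rewards that may depend on the strings of earlier episodes.*

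**Remark:** If $k\ge2/\varepsilon$, then $T$ exceeds $|\mathcal X|+D|\mathcal X|^{1/2-\varepsilon}$ by a positive power of $|\mathcal X|$. For these agents, therefore, $\sqrt{|\mathcal X|}$ in Theorem 5 cannot be replaced by $|\mathcal X|^{1/2-\varepsilon}$, whatever the dependence on $\kappa$ and $L$. Part (i) is unconditional, but we do not claim that Algorithm 1 has low degree. Hypothesis (H) is stronger than the usual assumption on random sparse parities, although we need it only for the matrices constructed below.

**Proof:** Divide the episodes into $b^k$ epochs of length $b^{k/2-1}$, and index them by $\tau\in[b]^k$ in lexicographic order. For $0\le l\le k$, the $l$-th *window* of $(\tau,z)$ is

$$(\tau_1,\dots,\tau_{k-l};\,z_1,\dots,z_l).$$

For each $l$, attach an independent fair sign to each possible window. Let $Y_t(z)$ be the product of the signs of the $k+1$ windows of $(\tau(t),z)$, flipped independently with probability $1/4$.

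In layer $l\le k$, the comparator plays the sign of the current $l$-th window. That layer has at most $2b^l$ states, each edited at most $b^{k-l}$ times, so there are at most $D$ edits. Each of the $k+1$ transitions halves the correlation between its sign and the label, and so does the label noise. Its expected reward per episode is therefore $\frac12+2^{-k-3}$.

Call a nonempty set of episodes a *cover* if, for every $l$, each value of the $l$-th window of $(\tau(t),z(t))$ occurs in it an even number of times. Given the strings, the product of the $Y_t$ over any other nonempty set has mean zero. We claim that, for each $t$,

$$\mathbb P[\,t\text{ belongs to a cover of size at most }R\,]\le b^{-k/2}.\tag{14}$$

Given such a cover, choose for each $l$ a perfect matching $\mathcal M_l$ that joins episodes with equal $l$-th windows. Keep only the connected component of $t$ in the union of these matchings. It has an even number $n\le R$ of vertices. Label them $1,\dots,n$, with $t$ first. There are at most $n^{(k+1)n/2}$ possible systems of matchings.

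Fix one such system. Let $f_l$ be the number of components of $\mathcal M_0\cup\dots\cup\mathcal M_l$, and let $f'_l$ be that of $\mathcal M_l\cup\dots\cup\mathcal M_k$. Each edge of $\mathcal M_l$ lies in one component of each kind. Regarded as a link between these two components, the $n/2$ edges form a connected graph on $f_l+f_l'$ vertices. Hence

$$f_l+f'_l\le n/2+1 .$$

The digit $\tau_{k-l}$ is constant on components of the first kind, and $z_l$ is constant on components of the second kind. Also $f_k=f_0'=1$. So, given the digits of episode $t$, the number of ways to assign digits to the other vertices is at most

$$b^{\sum_{l=0}^k(f_l+f'_l-2)}\le b^{(k+1)(n/2-1)}.$$

Each other vertex can be any of the $b^{k/2-1}$ episodes of its epoch. These episodes are distinct, and each has its prescribed string with probability $b^{-k}$, independently. The probability in (14) is thus at most

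$$\sum_{\substack{2\le n\le R\\ n\text{ even}}}n^{(k+1)n/2}\,b^{(k+1)(n/2-1)}\,b^{-(k/2+1)(n-1)}\le b^{-k/2}\sum_{i\ge1}\Big(\frac{R^{k+1}}b\Big)^{i}\le b^{-k/2}.$$

This proves the claim.

For (i), condition on all strings. If $t$ is in no cover of size at most $R$, then $Y_t$ is uncorrelated with every polynomial of degree less than $R$ in the earlier labels. By (14), the agent's expected reward per episode is at most $\frac12+\frac12b^{-k/2}$. The regret bound follows on average over the signs and flips, and hence for some choice of them.

For (ii), call a string $z$ *blocked* in episode $t$ if $z(t)=z$ would put $t$ in a cover of size at most $R$ among the first $t$ episodes. Replace the labels of blocked strings by fresh fair signs. By (14), the comparator still earns $\frac12+2^{-k-3}-o(1)$ per episode.

Fix the sequence of strings that maximizes the agent's conditional expected return. Its unblocked episodes contain no cover of size at most $R$, since the last episode of such a cover would be blocked. Their labels therefore have the form in (H), with $(k+1)b^k$ columns and $k+1$ ones per row.

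Consider a circuit that takes these labels as input, draws the blocked labels itself, and simulates the agent. It accepts if $\theta_t=Y_t$ at a uniformly chosen $t$. On the true labels, its acceptance probability is the agent's average reward. On uniform labels it is $1/2$. By (H), the agent earns at most $\frac12+o(1)$ per episode, and we conclude as in (i). ■

## 7 Conclusions and future work

When visitation ratios are bounded, an edit is much cheaper to follow than a switch. It costs a logarithmic number of episodes with unlimited computation and about $\sqrt{|\mathcal X|}$ episodes in polynomial time, whereas earlier bounds require about $|\mathcal X|$. The square root appears both in the algorithm, from balancing $|\mathcal X|$ against $m^2$, and in the hard example, from counting short parity relations.

Our evidence for its optimality is limited to low-degree agents or rests on (H). A reduction from random sparse parities would be more satisfying. Algorithm 1 is polynomial but far from practical, and we have not optimized its dependence on $\kappa$ and $|\mathcal A|$. Finally, the proof of Proposition 4 uses only that $\sum_x\beta(x)$ is small. We do not know whether this weaker condition suffices for Theorem 5.

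## References

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. (2017). Corralling a band of bandit algorithms. In *COLT*.

Applebaum, B., Damgård, I., Ishai, Y., Nielsen, M., and Zichron, L. (2017). Secure arithmetic computation with constant computational overhead. In *CRYPTO*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*.

Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In *COLT*.

Herbster, M., Pasteris, S., and Tse, L. (2020). Online multitask learning with long-term memory. In *NeurIPS*.

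Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32(2):151–178.

Kocák, T., Neu, G., Valko, M., and Munos, R. (2014). Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Li, M. and Tsuchiya, T. (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.

McMahan, H. B. and Streeter, M. (2009). Tighter bounds for multi-armed bandits with expert advice. In *COLT*.

Neu, G., György, A., and Szepesvári, Cs. (2010). The online loop-free stochastic shortest-path problem. In *COLT*.

Tsuda, K., Rätsch, G., and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.*, 6:995–1018.

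Zhang, M. (2026). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.

Zhao, P., Li, L.-F., and Zhou, Z.-H. (2022). Dynamic regret of online Markov decision processes. In *ICML*.

Zimin, A. and Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. In *NIPS*.
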